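\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\Vic}{\operatorname{Vic}}
\newcommand{\tO}{\tilde O}
\newcommand{\tOm}{\tilde\Omega}
\newcommand{\tTh}{\tilde\Theta}
\renewcommand{\paragraph}[1]{\medskip\noindent{\bf #1.}}

\title{On the Distributed Complexity of Large-Scale\\ All-Pairs Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study all-pairs shortest paths (APSP) in the $k$-machine model, where a graph with $n$ vertices and $m$ edges is randomly partitioned among $k\le n$ machines joined by links of polylogarithmic bandwidth. Every distance must be reported, but any machine may report it. When outputs can be placed this freely, PageRank, connectivity and triangle enumeration all speed up superlinearly in $k$. Pandurangan, Robinson and Scquizzato conjectured that their information-theoretic approach would also give lower bounds for shortest paths.

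Our main result is that for $mk\le n^2$ no APSP algorithm beats, by more than a polylogarithmic factor, the one that ships the whole graph to a single machine. For sparse graphs we then determine, up to a constant factor, the stretch at which a superlinear speedup becomes possible. We prove the following.
\begin{itemize}
\item {\em Stretch below $5/3$.} If $mk\le n^2$, then APSP takes $\tTh(m/k)$ rounds, both exactly and with any stretch below $5/3$, even on unweighted graphs. The constant cannot be raised: on graphs with $\tO(n)$ edges and for $k\ge n^{4/5}$, stretch $5/3+\epsilon$ is achievable in $\tO(n^{7/5}/k^{3/2})$ rounds.
\item {\em Larger stretch.} On graphs with $\tO(n)$ edges and for $k$ above a fixed power of $\log n$, the complexity is $\tTh(n/k)$ for stretch at most $\log_k n$, and $\tTh(n/k^{3/2})$ for stretch at least $220\log_k n$.
\item {\em Random graphs.} On $G(n,\ln^4 n/n)$, stretch $\alpha$ takes $\tTh(\min\{n/k,\,n^{1+1/\alpha}/k^2\})$ rounds, provided that $k$ and $n^{1/\alpha}$ exceed a fixed power of $\log n$.
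\end{itemize}
\end{abstract}

\section{Introduction}

A graph that is too large for one computer is processed on a cluster, and the running time is then governed by the traffic between the machines. The $k$-machine model of Klauck et al.~\cite{KNPR} isolates this cost. In it, every problem on a graph with $m$ edges can be solved in $\tO(m/k)$ rounds by collecting the graph at one machine. The bottleneck of this baseline is the $k-1$ links of that machine. Since the network has $\binom k2$ links, one hopes for a speedup that is \emph{superlinear} in $k$.

Pandurangan, Robinson and Scquizzato~\cite{PRS} asked which problems admit such a speedup. They showed that approximating PageRank takes $\tTh(n/k^2)$ rounds and that enumerating the triangles of a dense graph takes $\tTh(n^2/k^{5/3})$ rounds. Connectivity takes $\tTh(n/k^2)$ rounds as well~\cite{KNPR,PRS16}. The lower bounds of~\cite{PRS} measure the information contained in the output of a single machine. Its authors conjectured that this approach applies to other problems with large outputs, and named shortest paths first.

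We carry this out for all-pairs shortest paths (APSP). The obvious way to parallelize APSP is to give every machine a copy of the graph and a share of the sources, which costs as much as the baseline. One might expect that a machine responsible for only a $1/k$ fraction of the pairs could work from a small part of the graph, or from a short summary of it. We show that for $mk\le n^2$ it cannot, however the pairs are divided. For sparse graphs we also find how much accuracy has to be given up before it can.

\subsection{The Model}

There are $k$ machines $M_1,\dots,M_k$, where $2\le k\le n$. In each synchronous round, every machine may send up to $B$ bits to every other machine. Local computation is free. Whenever $B$ is not shown in a bound, it is polylogarithmic in $n$.

The input is an undirected graph on the vertex set $[n]$ with at most $m$ edges, and $n$, $m$ and $k$ are known to all machines. Edge weights are positive integers bounded by a polynomial in $n$. The graph need not be connected. We call it \emph{sparse} if $m\le n\polylog n$. The input is distributed by the \emph{random vertex partition}: each vertex independently gets a uniformly random host. The host learns the incident edges, their weights, and the hosts of their other endpoints.

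Write $d(s,t)$ for the distance from $s$ to $t$. An algorithm solves APSP with \emph{stretch} $\alpha\ge1$ if, for every ordered pair of distinct vertices $s,t$, at least one machine outputs an estimate $\delta$ for that pair, and every such estimate satisfies
\[
 d(s,t)\le\delta\le\alpha\, d(s,t).
\]
Each machine may choose its pairs on the basis of everything it has seen. This is the output convention of~\cite{PRS}. Our lower bounds hold for algorithms that share randomness and succeed with probability $2/3$. Our algorithms succeed with high probability (w.h.p.).

The notation $\tOm$ hides a $1/\polylog n$ factor, and $\tO$ hides a $\polylog n$ factor and an additive $\polylog n$ term. Logarithms without a base are binary.

\subsection{Our Results}

\noindent{\bf 1. Exact and nearly exact distances.}
In Section~\ref{sec:exact} we show that any stretch below $5/3$ requires
\[
 \Omega\left(\frac{\min\{m/k,\ n^2/k^2\}}{B\log^4k}\right)
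\]
rounds on unweighted graphs, provided that the numerator is at least a large constant times $\log^4k$. So the complexity is $\tTh(m/k)$ whenever $mk\le n^2$. The same lower bound holds for computing all entries of a transitive closure, or of a product of three sparse matrices. It survives even if each machine receives $\tOm(\min\{m,n^2/k\})$ bits of free advice about the entire graph.

\medskip\noindent{\bf 2. Larger stretch.}
In Section~\ref{sec:approx} we show that stretch $\alpha$ requires $\tOm(\min\{m/k,\,n^{1+1/\alpha}/k^2\})$ rounds on weighted graphs. This needs $m/n$, $k$ and $n^{1/\alpha}$ to exceed fixed powers of $\log n$. For $m=n\ln^4n$ the hard input is the unweighted random graph $G(n,\ln^4n/n)$, and on this input the bound is tight (Section~\ref{sec:randomalg}).

\medskip\noindent{\bf 3. Algorithms with superlinear speedup.}
In Section~\ref{sec:fivethirds} we achieve stretch $5/3+\epsilon$ on sparse graphs in $\tO(n^{7/5}/k^{3/2})$ rounds, for $k\ge n^{4/5}$. Hence for $k=n^{\kappa}$ with $4/5<\kappa<1$, the complexity on sparse graphs drops by a polynomial factor exactly as the stretch passes $5/3$. In Section~\ref{sec:large} we achieve stretch $220\log_kn$ on sparse graphs in $\tO(n/k^{3/2})$ rounds. For $k\ge\ln^{12}n$ this many rounds are needed, up to polylogarithmic factors, for every finite stretch. With the second result, this places the onset of superlinear speedup on sparse graphs at stretch $\Theta(\log_kn)$, for $k\ge\ln^{25}n$.

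\medskip
We do not prove a tight bound for $mk>n^2$. In that range, a lower bound polynomially above $n^2/k^2$ would rule out parallel APSP algorithms with $\tO(n^2)$ work and polylogarithmic depth, by Lemma~\ref{lem:sim}. This is a version of the barrier of Drucker, Kuhn and Oshman~\cite{DKO}. Our lower bounds also rely on every pair being reported. They do not address the task of listing only the close pairs.

\subsection{Overview of Techniques}

\noindent{\bf Lower Bounds.}
A machine that outputs a triangle reveals that three edges are present. We instead charge a machine for the edges that it reveals to be \emph{absent}. Suppose that a source $s$ is close to a set $R(s)$ of vertices and a target $t$ is close to a set $R'(t)$. A claim that $s$ and $t$ are far apart then excludes every edge in the rectangle $R(s)\times R'(t)$. If the rectangles of one machine cover most of a random bipartite graph, which we call a \emph{core}, then that machine has learned most of the core.

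The difficulty is that the algorithm chooses the pairs. It may give a machine $n/k$ sources and all targets, or $n/\sqrt k$ of each, or an irregular set that depends on the input. A core that is hard for one of these shapes can be easy for another. We therefore use $O(\log k)$ cores at once, one for each aspect ratio, and attach them to the sources and targets by expanders. Every set containing a $1/(2k)$ fraction of the pairs then covers most of one core. In a sparse random graph the different aspect ratios occur by themselves, as the different positions of an edge along a short path.

\medskip\noindent{\bf Upper Bounds.}
We build a distance oracle by a parallel algorithm and cut it into pieces, so that each query can be answered from a single piece. Known oracles take a minimum over several tables, and the tables must then be cut along a common partition of the pairs. The lower bound arises because different tables can call for different aspect ratios. At stretch $5/3$ we arrange that only one table constrains the aspect ratio. At large stretch we let each distance scale use its own partition of the pairs.

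\subsection{Related Work}

Klauck et al.~\cite{KNPR} obtain stretch $2q-1$ in $\tO(n^{1+1/q}/k)$ rounds by collecting a spanner. They also prove $\tOm(n/k)$ lower bounds for spanning trees when the host of each vertex must output the status of its edges. As explained in~\cite{PRS}, such arguments fail when any machine may produce any output. Under that convention we are not aware of an earlier APSP lower bound above $m/k^2$, which is all that the total amount of communication can yield. In the congested clique, which corresponds to $k=n$, APSP has been studied extensively from the algorithmic side~\cite{CKKLPS,CDKL}.

Our Theorem~\ref{thm:general} is a counting form of the General Lower Bound Theorem of~\cite{PRS}, an approach also used by Izumi and Le Gall~\cite{IL}. Similar counting goes back to Borodin and Cook~\cite{BC} and appears in lower bounds for parallel joins~\cite{KBS}. What is new in our lower bounds is the hard inputs and their analysis. For sparse matrix multiplication, Dinh et al.~\cite{Dinh} bound the communication of all schedules of the classical algorithm. We place no restriction on the algorithm.

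The closest lower bounds concern data structures. Sommer, Verbin and Yu~\cite{SVY} show that a distance oracle for sparse graphs with stretch $\alpha$ and $q$ probes needs space $n^{1+\Omega(1/(\alpha q))}$. P\u{a}tra\c{s}cu~\cite{Pat} proves a related bound for reachability. Their inputs are subgraphs of a fixed graph in which each relevant pair has one short path, whereas each of our pairs has many potential short paths. The idea that a negative answer forces many inputs to be zero was used by Abrahamson~\cite{Abr} for Boolean matrix products, and by Garg et al.~\cite{Garg} for systematic distance oracles. Both work with paths of two edges.

Our algorithms reuse ideas from distance oracles. The case analysis for stretch $5/3$ is in the style of Thorup and Zwick~\cite{TZ05}, P\u{a}tra\c{s}cu and Roditty~\cite{PR}, Agarwal and Godfrey~\cite{AG}, and Agarwal~\cite{Aga}; the last two papers give oracles of stretch below~$2$ with polynomial query time. We select centers as in~\cite{TZ01}. For large stretch we use the sampling argument of Matou\v{s}ek~\cite{Mat} and Das Sarma et al.~\cite{DGNP}, and we give each vertex a partition in which it is padded, as in Mendel and Naor~\cite{MN}. Dinitz and Nazari~\cite{DN} compute distance sketches in a massively parallel model. Our contribution is the division of these structures into small self-contained pieces.

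\subsection{Preliminaries}

A \emph{word} consists of $O(\log n)$ bits. The algorithms use two known results.

\begin{fact}[\cite{Val}; see {\cite[Claim 3]{KPRR}}]\label{fact:route}
If every machine is the source of at most $x$ words and the destination of at most $x$ words, then all words can be delivered in $\tO(x/k)$ rounds w.h.p.
\end{fact}

Taking $x=O(m)$ gives the $\tO(m/k)$ baseline.

\begin{fact}[\cite{RGHZL}; see also \cite{ASZ,Li}]\label{fact:sssp}
For $\epsilon\ge1/\polylog n$, a $(1+\epsilon)$-approximate shortest-path tree from a given vertex of a weighted undirected graph can be computed on a PRAM with $\tO(n+m)$ work and polylogarithmic depth.
\end{fact}

\section{Lower Bounds}

\subsection{A General Lower Bound Theorem}

A \emph{slot distribution} consists of a fixed graph on $[n]$, a set of weighted vertex pairs called \emph{slots}, and a probability $p\le1/2$. Each slot is \emph{present} independently with probability $p$, and the present slots are added to the graph as edges. Of two parallel edges we keep the lighter.

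A slot is \emph{hidden} from a machine if the machine hosts neither of its endpoints. The output of a machine is \emph{correct} if all of its claims are true. An output \emph{forces} a slot if the slot has the same status in all outcomes for which that output is correct.

\begin{theorem}\label{thm:general}
Fix a slot distribution, a vertex partition, and the random bits of a $T$-round algorithm. Let every machine also receive $A\ge0$ bits of advice, which may depend arbitrarily on the graph. Let $\mathcal E$ be the event that some machine produces a correct output that forces at least $z$ slots hidden from that machine. Then
\[
 \Pr[\mathcal E]\le k\cdot 2^{A+(B+1)kT}\cdot e^{-pz}.
\]
In particular, if $\Pr[\mathcal E]\ge1/2$ and $pz\ge2\log(2k)$, then $A+(B+1)kT\ge pz/2$.
\end{theorem}

By averaging, the theorem remains true if the fixed graph, the partition and the random bits are chosen at random, independently of the slots.

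\paragraph{Intuition}
An output that forces $z$ hidden slots has surprisal at least $pz$ for its machine. The machine has to receive about this many bits before it can produce such an output.

\begin{proof}
Fix a machine, and condition on the status of the slots that are not hidden from it. This determines its initial input and leaves the hidden slots independent. Its output is now a function of its advice and of the messages it receives. There are at most $2^{B+1}$ possibilities per link and round, including silence. So there is a fixed list of at most $2^{A+(B+1)kT}$ possible outputs. An output on this list that forces at least $z$ hidden slots is correct with probability at most $(1-p)^z\le e^{-pz}$, because $p\le1-p$. A union bound over the list and the machines completes the proof.
\end{proof}

\subsection{Counting Forced Slots}

Let $S$ be a set of $N$ sources and $S'$ a set of $N$ targets. Given $P\subseteq S\times S'$, we call $t$ a \emph{partner} of $s$ if $(s,t)\in P$. Put $h=\lceil\log(4k)\rceil$, so that $h\ge3$ and $4k\le2^h<8k$. For $j\in[h]$ let
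\begin{equation}\label{eq:shape}
 a_j=\left\lceil\frac{2^jN}{8kh}\right\rceil,\qquad
 b_j=\left\lceil\frac N{2^j}\right\rceil,\qquad\text{so that}\qquad
 a_jb_j\ge\frac{N^2}{8kh}.
\end{equation}
The first lemma assigns one of $h$ aspect ratios to every large set of pairs.

\begin{lemma}\label{lem:shape}
If $|P|\ge N^2/(2k)$, then for some $j\in[h]$ there are $a_j$ sources with at least $b_j$ partners each.
\end{lemma}

\begin{proof}
Sources with fewer than $N/2^h$ partners account for at most $N^2/(4k)$ pairs. Every other source has between $N/2^j$ and $2N/2^j$ partners for some $j\in[h]$. For one value of $j$ these sources account for at least $N^2/(4kh)$ pairs, so there are at least $2^jN/(8kh)$ of them.
\end{proof}

For a set-valued map $R$ we write $R(X)=\bigcup_{s\in X}R(s)$. Note that in the next lemma different sources may have entirely different partners.

\begin{lemma}\label{lem:cover}
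Suppose that $a$ sources have at least $b$ partners each. Let $R$ and $R'$ be set-valued maps on $S$ and $S'$. Suppose that $|R(X)|\ge\beta|X|$ whenever $|X|\le a$, and that $|R'(Y)|\ge\gamma$ whenever $|Y|=b$. Then
\[
 \Bigl|\bigcup_{(s,t)\in P}R(s)\times R'(t)\Bigr|\ge\beta a\gamma .
\]
\end{lemma}

\begin{proof}
For an element $v$, let $X_v$ be the set of those among the $a$ sources that have a partner $t$ with $v\in R'(t)$. Each of the $a$ sources lies in at least $\gamma$ of the sets $X_v$. The union contains the disjoint sets $R(X_v)\times\{v\}$, whose total size is at least $\beta\sum_v|X_v|\ge\beta a\gamma$.
\end{proof}

\subsection{A Lower Bound for Stretch Below $5/3$}\label{sec:exact}

\begin{theorem}\label{thm:exact}
There is a constant $C$ such that the following holds for all $n$, $m$ and $k\ge2$ with $\min\{m/k,\,n^2/k^2\}\ge C\log^4k$. Suppose that a $T$-round algorithm with $A$ bits of advice per machine solves APSP with stretch $\alpha<5/3$ on unweighted graphs with $n$ vertices and at most $m$ edges. Then
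\[
 A+BkT=\Omega\left(\frac{\min\{m,\ n^2/k\}}{\log^4k}\right).
\]
\end{theorem}

The hard graph has four layers. The slots lie between the two middle layers, and are so sparse that most sources and targets are not joined by a path of three edges. Some machine reports a $1/k$ fraction of these pairs, and the two lemmas above show that it thereby forces most of one core.

Let $N=\lfloor\min\{n,\sqrt{mk}\}/6\rfloor$. By choosing $C$ large, we may assume that $N/(kh^2)$ exceeds any constant we need. The numbers in~\eqref{eq:shape} then satisfy
\[
 a_j\le \frac{2^jN}{4kh},\qquad b_j\le \frac{2N}{2^j},\qquad \frac N{8kh}\le a_j,b_j\le N .
\]
We begin with a standard expander construction.

\begin{lemma}\label{lem:ports}
There is an $r=O(h)$ with the following property. For every integer $a\in[N/(8kh),N]$ there are sets $R(s)\subseteq[a]$, for $s\in[N]$, of size at most $r$, such that $|R(X)|\ge0.95|X|$ whenever $|X|\le a$.
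\end{lemma}

\begin{proof}
Let each $R(s)$ consist of $r\ge2$ independent uniform elements of $[a]$. If a set $X$ of size $x$ violates the condition, then its $rx$ elements all fall in some set of size $\lfloor0.95x\rfloor$. There are at most $(ea/x)^x$ such sets. The probability of a violation of size $x$ is thus at most
\[
 \left[\frac{eN}x\cdot\frac{ea}x\cdot\Bigl(\frac{0.95x}a\Bigr)^{r}\right]^x\le\left[e^2\cdot\frac Na\cdot0.95^{r}\right]^x .
\]
For a suitable $r=O(h)$ this is at most $3^{-x}$, and the sum over $x\ge1$ is less than $1$.
\end{proof}

\paragraph{The Lower Bound Graph}
The first layer is $S$ and the fourth is $S'$. The second layer is a disjoint union of sets $U_1,\dots,U_h$ with $|U_j|=a_j$. The third is a disjoint union of sets $U'_1,\dots,U'_h$ with $|U'_j|=b_j$. For each $j$, Lemma~\ref{lem:ports} gives sets $R_j(s)\subseteq U_j$ for $s\in S$, and sets $R'_j(t)\subseteq U'_j$ for $t\in S'$. Join $s$ to every vertex of $R_j(s)$, and $t$ to every vertex of $R'_j(t)$.

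The layers contain at most $N+4N/h+2N+N\le6N\le n$ vertices. The remaining vertices are isolated.

\paragraph{The Input Graph Distribution}
The slots are the pairs in the cores $U_j\times U'_j$, for $j\in[h]$. Each is present with probability $p=1/(100hr^2)$. There are at most $N^2/(2k)$ slots and at most $2Nhr\le N^2/k$ fixed edges. Since $m\ge36N^2/k$, every outcome has at most $m$ edges.

Edges join consecutive layers only. Hence for $s\in S$ and $t\in S'$ we have $d(s,t)=3$ if some slot of
\[
 Z(s,t)=\bigcup_{j\in[h]}R_j(s)\times R'_j(t)
\]
is present, and $d(s,t)\ge5$ otherwise. In the second case we call the pair \emph{far}. As $3\alpha<5$, an estimate of at least $5$ for $(s,t)$ forces every slot of $Z(s,t)$.

\paragraph{Good Inputs}
Call an execution \emph{good} if
(1)~the algorithm is correct,
(2)~at least half of the pairs in $S\times S'$ are far, and
(3)~no machine hosts more than a $0.6$ fraction of any $U_j$ or $U'_j$.

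\begin{lemma}\label{lem:good}
An execution is good with probability at least $1/2$.
\end{lemma}

\begin{proof}
Since $|Z(s,t)|\le hr^2$, a pair fails to be far with probability at most $0.01$. By Markov's inequality, (2) fails with probability at most $0.02$. A machine hosts each vertex with probability $1/k\le1/2$. By Hoeffding's inequality, (3) fails with probability at most $2hk\exp(-0.02N/(8kh))$. This is at most $0.01$ because $N/(kh^2)$ is large. Finally, (1) fails with probability at most $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
In a good execution, some machine outputs estimates of at least $5$ for a set $P\subseteq S\times S'$ of size at least $N^2/(2k)$. Let $j$ be given by Lemma~\ref{lem:shape}. Apply Lemma~\ref{lem:cover} to $R_j$ and $R'_j$, with $\beta=0.95$ and $\gamma=0.95b_j$. It shows that the output of this machine forces at least $0.9a_jb_j$ slots of core $j$. By (3), at least $0.4^2a_jb_j=0.16a_jb_j$ slots of this core are hidden from the machine. So the number of slots that are both forced and hidden is at least
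\[
 0.06a_jb_j\ge z:=\frac{0.06N^2}{8kh}.
\]
We have $pz=\Omega(N^2/(kh^4))$, which exceeds $2\log(2k)$ when $C$ is large. By Lemma~\ref{lem:good} and Theorem~\ref{thm:general}, $A+BkT=\Omega(N^2/(kh^4))$. This is the claimed bound.
\end{proof}

Infinite distances play no role here. If we join all sources to one end of a new three-edge path and all targets to the other end, then every far pair is at distance exactly $5$, and the proof is unchanged. Also, taking $T=0$ gives a statement about data structures. For the parameters of the theorem, if an oracle of stretch below $5/3$ is split into $k$ pieces and every query can be answered from one piece, then some piece has $\tOm(\min\{m,n^2/k\})$ bits.

\paragraph{Transitive closure and matrix products}
Orient the edges of the four-layer graph from $S$ towards $S'$. A pair $(s,t)$ is far exactly when $s$ cannot reach $t$. Equivalently, the $(s,t)$ entry of the product of the three biadjacency matrices is zero. The same proof therefore gives the following.

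\begin{corollary}
Under the same condition on $n$, $m$ and $k$, the bound of Theorem~\ref{thm:exact} holds for computing every entry of the transitive closure of a directed acyclic graph, even if hosts know both incoming and outgoing edges. It also holds for computing every entry of the Boolean or integer product of three $0/1$ matrices that are given as a four-layer graph.
\end{corollary}

\subsection{Lower Bounds for Larger Stretch}\label{sec:approx}

\begin{theorem}\label{thm:approx}
Let $m\ge n\ln^4n$ and $k\ge\ln^{12}n$, and let $\alpha\ge1$ satisfy $n^{1/\alpha}\ge\ln^{25}n$. Then APSP with stretch $\alpha$ on weighted graphs with $n$ vertices and at most $m$ edges requires
\[
 \tOm\left(\min\left\{\frac mk,\ \frac{n^{1+1/\alpha}}{k^2}\right\}\right)
\]
rounds. For $m=n\ln^4n$, the bound holds for every algorithm that succeeds with probability $2/3$ on the unweighted random graph $G(n,\ln^4n/n)$.
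\end{theorem}

We expose a random graph in two steps. The first step plays the role of the fixed edges and the second provides the slots. Balls grow slowly enough that most pairs are far apart. On the other hand, all small sets grow at almost the same rate as balls, so far pairs force many slots.

Throughout, $n$ is sufficiently large. By a Chernoff bound, w.h.p.\ every machine hosts at most $(n/k)\ln^2n$ vertices. We then call the partition \emph{balanced}.

\paragraph{The Input Graph Distribution}
Let $\eta=1/\ln n$, and define $D\in(0,n)$ by
\[
 (1-D/n)(1-\eta D/n)=1-\ln^4n/n .
\]
Then $\ln^4n/(1+\eta)\le D\le\ln^4n$, and in particular $k\ge D^3$. Let $\rho$ be the largest integer with $D^\rho\le n/4$, and let $L=\lfloor\rho/\alpha\rfloor$. We have
\begin{equation}\label{eq:L}
 D^L\ge \frac{n^{1/\alpha}}{4D^2}\ge D^4 .
\end{equation}
Let $w$ be the largest integer with $w\le L-3$ and $nD^w\le m$. Then $w\ge1$. Put $\ell=L-w\ge3$.

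The fixed graph is $H\sim G(n,D/n)$, with unit weights. Every vertex pair is a slot of weight $w$, present with probability $p=\eta D^w/n\le1/2$. If $m=n\ln^4n$, then $w=1$, and the input is distributed exactly as $G(n,\ln^4n/n)$.

Let $\Gamma_i(X)$ be the set of vertices within distance $i$ of $X$ in $H$.

\begin{lemma}\label{lem:growth}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] $|\Gamma_i(X)|\ge\frac12\min\{D^i|X|,\ \eta n\}$ for all $X\subseteq[n]$ and all $i\ge0$.
\item[(b)] The input graph has at most $m$ edges. For every integer $i$ with $0\le i\le\log_Dn+2$, at most $2D^i$ walks of weight at most $i$ start at any given vertex.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $1\le|X|\le\eta n/D$. The vertices belong to $\Gamma_1(X)$ independently, each with probability at least $1-(1-D/n)^{|X|}\ge(1-\eta/2)D|X|/n$. By a Chernoff bound, $|\Gamma_1(X)|<(1-2\eta)D|X|$ has probability at most $\exp(-\eta^2D|X|/4)$. As $\eta^2D=\Theta(\ln^2n)$, we may take a union bound over all such sets. A larger set contains one of size $\lfloor\eta n/D\rfloor$. Hence w.h.p.\ every set $X$ satisfies
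\[
 |\Gamma_1(X)|\ge\min\{(1-2\eta)D|X|,\ \eta n/2\}.
\]
For $i\le\lceil\log_Dn\rceil=o(1/\eta)$ we have $(1-2\eta)^i\ge1/2$, and (a) follows by iteration. For larger $i$ it follows by monotonicity.

(b) By Chernoff bounds, w.h.p.\ every vertex meets at most $(1+\eta)D$ edges of $H$ and at most $2\eta D^w$ present slots. This gives at most $nD^w\le m$ edges. Let $f_i$ be the largest number of walks of weight exactly $i$ from one vertex, with $f_0=1$ and $f_i=0$ for $i<0$. For $i\ge1$ we have $f_i\le(1+\eta)Df_{i-1}+2\eta D^wf_{i-w}$. By induction $f_i\le((1+3\eta)D)^i$. For $i=o(1/\eta)$ it follows that $f_0+\dots+f_i\le2D^i$.
\end{proof}

\begin{lemma}\label{lem:forced}
Suppose that $H$ satisfies Lemma~\ref{lem:growth}(a) and that the partition is balanced. If a machine outputs estimates larger than $\rho$ for at least $n^2/(2k)$ ordered pairs, then its output forces at least
\[
 z:=\frac{n^2}{kD^2}\min\{D^\ell,k\}
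\]
slots hidden from it.
\end{lemma}

\begin{proof}
Let $P$ be this set of pairs. If the estimate for $(s,t)\in P$ is correct, then $d(s,t)>\rho/\alpha\ge\ell+w$. So for $0\le i\le\ell$, the estimate forces all slots between $\Gamma_{\ell-i}(s)$ and $\Gamma_i(t)$ to be absent.

Lemma~\ref{lem:shape}, with $S=S'=[n]$, gives $a$ sources with at least $b$ partners each, where $ab\ge n^2/(8kh)\ge n^2/(kD)$. Let $i$ be the largest integer in $[0,\ell]$ with $D^ib\le n$. Apply Lemma~\ref{lem:cover} to $R=\Gamma_{\ell-i}$ and $R'=\Gamma_i$. By Lemma~\ref{lem:growth}(a) we may take
\[
 \beta=\tfrac12\min\{D^{\ell-i},\ \eta n/a\},\qquad\gamma=\tfrac\eta2D^ib .
\]
The rectangles therefore cover at least $\frac{\eta^2}4\min\{D^\ell ab,\ nD^ib\}$ ordered pairs. If $i=\ell$, then $nD^ib\ge D^\ell ab$. If $i<\ell$, then $nD^ib>n^2/D$. In both cases the number of covered pairs is at least
\[
 \frac{\eta^2}4\min\left\{\frac{D^\ell n^2}{kD},\ \frac{n^2}D\right\}=\frac{\eta^2D}4\,z\ge5z .
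\]
Since $\min\{D^\ell,k\}\ge D^3$, we have $z\ge n^2D/k\ge n$. Discarding the pairs $(u,u)$ and ignoring order leaves at least $2z$ forced slots. At most $(n^2/k)\ln^2n\le z$ slots have an endpoint at the machine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
With probability at least $1/2$, the algorithm is correct, the partition is balanced, and both parts of Lemma~\ref{lem:growth} hold. Then at most $2D^\rho\le n/2$ vertices lie within distance $\rho$ of any vertex. So at least $n^2/2$ ordered pairs receive estimates larger than $\rho$, and Lemma~\ref{lem:forced} applies to some machine. We have $pz\ge p\,n^2D/k\ge\eta D^2\ge2\log(2k)$. Theorem~\ref{thm:general} gives $BkT=\Omega(pz)$, where
\[
 pz=\frac\eta{D^2}\min\left\{\frac{nD^L}k,\ nD^w\right\}.
\]
By the choice of $w$, either $nD^w=nD^{L-3}\ge nD^L/k$, or $nD^w>m/D$. Together with~\eqref{eq:L}, this shows that $pz=\tOm(\min\{n^{1+1/\alpha}/k,\ m\})$.
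\end{proof}

A simpler argument gives a bound that does not depend on the stretch.

\begin{proposition}\label{prop:floor}
For $k\ge\ln^{12}n$, APSP with any finite stretch requires $\Omega(n/(Bk^{3/2}))$ rounds, even on unweighted forests.
\end{proposition}

\begin{proof}
Let $N=\lfloor n/2\rfloor$. Fix a path $u_1,\dots,u_N$ and further vertices $v_1,\dots,v_N$. The slots are the pairs $\{u_i,v_i\}$, and $p=1/2$. W.h.p.\ at least $N^2/16$ pairs $(v_i,v_j)$ with $i\ne j$ are connected. Some machine outputs finite estimates for a $1/k$ fraction of them. These pairs involve at least $N/(4\sqrt k)$ vertices $v_i$, whose slots are forced to be present. In a balanced partition, all but $(n/k)\ln^2n=o(n/\sqrt k)$ of these slots are hidden from the machine. Now apply Theorem~\ref{thm:general} with $z=N/(8\sqrt k)$.
\end{proof}

\section{Upper Bounds}

All our algorithms have the same form. A parallel algorithm produces a collection of strings, called \emph{tasks}. Each task determines estimates for some of the pairs, and every pair gets an estimate from at least one task. A machine that receives a task computes these estimates locally.

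The next lemma is a variant of the PRAM simulation of~\cite{AKP}. Sorting, prefix sums and pointer jumping take near-linear work and polylogarithmic depth, and we use them without comment.

\begin{lemma}\label{lem:sim}
Suppose that a randomized PRAM algorithm with work $W\ge n+m$ and polylogarithmic depth turns the edge list into tasks of $\tO(W/k)$ words each. Then in $\tO(W/k^2)$ rounds, w.h.p., every task can be delivered to some machine.
\end{lemma}

\begin{proof}
At polylogarithmic cost we may assume exclusive reads and writes. Each machine simulates $\tO(W/k)$ processors. Memory cells are assigned to machines by an $O(\log n)$-wise independent hash function, which one machine chooses and broadcasts. A step accesses $\tO(W)$ distinct cells, so w.h.p.\ each machine issues and serves $\tO(W/k)$ requests. By Fact~\ref{fact:route}, a step takes $\tO(W/k^2)$ rounds.

To load the input, call a vertex \emph{heavy} if its degree exceeds $m/k$. There are fewer than $2k$ heavy vertices. W.h.p.\ each machine hosts $O(\log n)$ of them, and its other vertices have total degree $\tO(m/k)$. The machines announce their heavy vertices to each other. Each machine then writes to memory the edges of its non-heavy vertices, and the edges from its heavy vertices to other heavy vertices. These are $\tO(m/k+k)$ words per machine, and they include every edge.

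At the end the tasks are concatenated into an array, which is cut into $k$ equal segments. Machine $M_i$ reads the tasks that begin in the $i$-th segment, a total of $\tO(W/k)$ words.
\end{proof}

\subsection{An Almost Optimal Algorithm for Sparse Random Graphs}\label{sec:randomalg}

We use the notation of Section~\ref{sec:approx}, with $w=1$. Let $d^*=\lceil\log_Dn\rceil+1$. For each vertex $s$, the algorithm lists all walks from $s$ of length at most $d^*/\alpha$. This list is the task of $s$. It gives the exact distance to every listed vertex, and all other vertices get the estimate $d^*$.

\begin{theorem}\label{thm:random}
Let $k\ge\ln^{12}n$, and let $\alpha\ge1$ satisfy $n^{1/\alpha}\ge\ln^{25}n$. The round complexity of APSP with stretch $\alpha$ on $G(n,\ln^4n/n)$ is $\tTh(\min\{n/k,\ n^{1+1/\alpha}/k^2\})$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:approx}, and the baseline takes $\tO(n/k)$ rounds. It remains to analyze the algorithm above.

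By Lemma~\ref{lem:growth}(a), $|\Gamma_{d^*-1}(s)|\ge\eta n/2$. A vertex outside this set has no present slot leading into it with probability at most $\exp(-\eta^2D/2)$. So w.h.p.\ the diameter is at most $d^*$, and every unlisted vertex $t$ satisfies $d^*/\alpha<d(s,t)\le d^*$. This proves correctness. By Lemma~\ref{lem:growth}(b), each task has $\tO(n^{1/\alpha})$ words, and the work is $\tO(n^{1+1/\alpha})$. Since $k\le n$, Lemma~\ref{lem:sim} applies.
\end{proof}

\subsection{An Algorithm for Stretch $5/3+\epsilon$}\label{sec:fivethirds}

Let the graph be sparse, let $k\ge n^{4/5}$, and let $\epsilon>0$ be a constant. We first reduce the maximum degree to $3$. Multiply all weights by $2mn$, and replace each vertex by a path of unit-weight edges with one vertex per incident edge. After rescaling, distances grow by a factor of at most $1+1/n$. We work in the new graph, which has $n'=\tO(n)$ vertices. Let $x_1=\lceil n^{1/5}\rceil$ and $x_2=\lceil n^{2/5}\rceil$.

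\paragraph{Step 1: Nearest vertices}
For every vertex compute its $x_2$ nearest vertices and their exact distances, breaking ties by identifier. This is done by truncated squaring, as in~\cite{CDKL}. The list of $s$ starts with $s$ and its neighbors. In each of $\lceil\log n'\rceil$ phases, it is combined with the lists of its members and cut down to the best $x_2$ distinct vertices. If $t$ is among the $x_2$ nearest to $s$ and $u$ lies on a shortest path between them, then $u$ is among the $x_2$ nearest to $s$, and $t$ is among the $x_2$ nearest to $u$. Correctness follows by induction on the phases. The work is $\tO(nx_2^2)=\tO(n^{9/5})$.

\paragraph{Step 2: Centers}
For $i=1,2$, put each vertex into a set $X_i$ with probability $\Theta(\log n/x_i)$. Let $c_i(v)$ be a vertex of $X_i$ nearest to $v$, if one is reachable, and let
\[
 \Vic_i(v)=\{u:\ d(v,u)<d(v,X_i)\}
\]
be the \emph{vicinity} of $v$. W.h.p.\ the $x_i$ vertices nearest to $v$ include a member of $X_i$, unless the component of $v$ has fewer than $x_i$ vertices. So $|\Vic_i(v)|<x_i$, and both $\Vic_i(v)$ and $c_i(v)$ can be read off from Step~1.

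We enlarge $X_1$, following~\cite{TZ01}, until no vertex lies in more than $4x_1$ of the sets $\Vic_1(v)$. Let $Y$ be the set of vertices that violate this. Add each vertex of $Y$ to $X_1$ with probability $\min\{1,\,n'/(x_1|Y|)\}$, and recompute the vicinities, which can only shrink. A vertex of $Y$ stays in $\Vic_1(v)$ only if it is closer to $v$ than all added vertices. Hence each vicinity keeps at most $x_1|Y|/n'$ vertices of $Y$ in expectation, and at most $|Y|/4$ violators remain in expectation. After $O(\log n)$ repetitions, w.h.p.\ none remains. At this point $|X_i|=\tO(n/x_i)$ for $i=1,2$.

\paragraph{Step 3: Distances from the centers}
Using Fact~\ref{fact:sssp}, compute for all $c\in X_1\cup X_2$ and all $v$ a value $\tilde d(c,v)$ between $d(c,v)$ and $(1+\epsilon/2)d(c,v)$. The work is $\tO(n^2/x_1)=\tO(n^{9/5})$.

\paragraph{Step 4: Close pairs}
An \emph{exit} of $s$ is a pair $(u,\lambda)$ of one of two kinds. Either it is $(s,0)$, or $u$ is a neighbor of some $u'\in\Vic_1(s)$ and $\lambda$ is $d(s,u')$ plus the weight of the edge $\{u',u\}$. Every vertex has $O(x_1)$ exits, and occurs in $O(x_1)$ exits in total.

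For every exit $(u,\lambda)$ of a vertex $s$, every $v\in\Vic_2(u)$, and every exit $(v,\lambda')$ of a vertex $t$, add the triple $(s,\,t,\,\lambda+d(u,v)+\lambda')$ to a list $\mathcal L$. Each $s$ is the first entry of $O(x_1^2x_2)=O(n^{4/5})$ triples, so the work is $\tO(n^{9/5})$.

\paragraph{The estimate}
Let $\delta(s,t)$ be the smallest of the following quantities, ignoring those that are undefined. If none is defined, let $\delta(s,t)=\infty$.
\begin{enumerate}
\item[(i)] $d(s,c_1(s))+\tilde d(c_1(s),t)$ and $d(t,c_1(t))+\tilde d(c_1(t),s)$.
\item[(ii)] $\lambda+d(u,c_2(u))+\tilde d(c_2(u),t)$, for each exit $(u,\lambda)$ of $s$.
\item[(iii)] The values stored for $(s,t)$ in $\mathcal L$.
\end{enumerate}

\begin{lemma}\label{lem:stretch}
For all $s\ne t$ we have $d(s,t)\le\delta(s,t)\le(1+\epsilon/2)\cdot\frac53\,d(s,t)$.
\end{lemma}

\begin{proof}
The lower bound is the triangle inequality. For the upper bound we may assume that $d=d(s,t)$ is finite. If $s$ or $t$ is within distance $d/3$ of $X_1$, then (i) suffices. So assume that neither is, and fix a shortest path from $s$ to $t$.

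Let $u$ be the first vertex of the path with $d(s,u)>d/3$. Its predecessor lies in $\Vic_1(s)$, so $(u,d(s,u))$ is an exit of $s$. If $d(u,t)\le d/3$, let $v=u$. Otherwise let $v$ be the last vertex of the path with $d(v,t)>d/3$. In both cases $d(u,v)<d/3$. Moreover, either $v=t$ or the successor of $v$ lies in $\Vic_1(t)$, so $(v,d(v,t))$ is an exit of $t$.

If $v\in\Vic_2(u)$, then $(s,t,d)\in\mathcal L$. Otherwise $d(u,c_2(u))\le d(u,v)<d/3$, and (ii) is at most $(1+\epsilon/2)(d+2d/3)$.
\end{proof}

It remains to cut the data into tasks. The tables for (i) and (iii) can be divided along blocks of many different shapes, so we choose the shape that suits (ii). Let $\mu=n^{7/5}/\sqrt k$.

\begin{lemma}\label{lem:tasks}
With $\tO(k\mu)$ further work and polylogarithmic depth, one can form $\tO(k)$ tasks of $\tO(\mu)$ words each, such that every value $\delta(s,t)$ is determined by one task.
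\end{lemma}

\begin{proof}
Let $\sigma=n^{6/5}/\sqrt k$ and $\tau=n^{4/5}/\sqrt k$. Both lie between $n^{3/10}$ and $n$, and $\sigma\tau=n^2/k$. Classify the vertices by $c_1$, with one extra class for those without a center. Cut the classes into $\tO(n/x_1)$ chunks of at most $x_1$ vertices. Combine the chunks into \emph{source groups} of up to $\lceil\sigma/x_1\rceil$ chunks, and separately into \emph{target groups} of up to $\lceil\tau/x_1\rceil$ chunks, using as few groups as possible. A source group and a target group form a \emph{block}. There are $\tO(n^2/(\sigma\tau))=\tO(k)$ blocks.

To evaluate (i) on a block, we need the center of each of its vertices and the distance to that center. We also need $O(\sigma\tau/x_1)=O(n^{9/5}/k)$ values of $\tilde d$, because the vertices of a chunk share a center. As $k\ge n^{4/5}$, this is $O(\mu)$ words.

To evaluate (ii), we need $c_2(u)$ and $\lambda+d(u,c_2(u))$ for each exit $(u,\lambda)$ of each source. This is $O(\sigma x_1)=O(\mu)$ words. We also need $\tilde d(c,t)$ for each $c\in X_2$ and each target $t$, which is $\tO(\tau n/x_2)=\tO(\mu)$ words.

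Finally, suppose that $g$ triples of $\mathcal L$ belong to the block. One source contributes $O(n^{4/5})=O(\mu)$ of them. So the source group can be cut into at most $1+g/\mu$ parts with $O(\mu)$ triples each. Each part becomes a task, together with its triples and a copy of the data for (i) and (ii). The number of tasks is $\tO(k)+|\mathcal L|/\mu=\tO(k+n^{2/5}\sqrt k)=\tO(k)$.
\end{proof}

The total work is $\tO(n^{9/5}+k\mu)=\tO(k\mu)$. For large $n$, the stretch in the original graph is at most $\frac53(1+\epsilon/2)(1+1/n)\le\frac53+\epsilon$. Lemma~\ref{lem:sim} gives the following.

\begin{theorem}\label{thm:fivethirds}
For every constant $\epsilon>0$ and every $k\ge n^{4/5}$, APSP with stretch $5/3+\epsilon$ on sparse weighted graphs can be solved in $\tO(n^{7/5}/k^{3/2})$ rounds w.h.p.
\end{theorem}

\subsection{An Almost Optimal Algorithm for Large Stretch}\label{sec:large}

Let $q=\lceil4\log_kn\rceil$. Then $q\le5\log_kn$ and $n^{1/q}\le k^{1/4}$. Let $\Ball(s,r)$ be the set of vertices within distance $r$ of $s$. We first treat a single distance scale.

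\begin{lemma}\label{lem:partitions}
For any $\Delta\ge1$ one can compute w.h.p., with $\tO((n+m)k^{1/4})$ work and polylogarithmic depth, $\tO(k^{1/4})$ partitions of the vertex set, and for each vertex $s$ one of them called its \emph{home partition}, such that:
\begin{enumerate}
\item[(a)] in every partition, two vertices in the same part are at distance at most $22q\Delta$;
\item[(b)] in the home partition of $s$, the part of $s$ contains $\Ball(s,\Delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $j=1,\dots,\lceil\log(2n)\rceil$, repeat the following $\Theta(k^{1/4}\log n)$ times. Sample every vertex with probability $2^{-j}$. Contract the sample to one vertex and apply Fact~\ref{fact:sssp}, obtaining a $(1+1/q)$-approximate shortest-path forest rooted at the sample. In each tree, the vertices at weighted depth at most $11q\Delta$ form a part. All other vertices are singletons. This gives (a).

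Fix $s$. Let $r_0=0$ and $r_{i+1}=(1+1/q)(r_i+2\Delta)+2\Delta$. Then $r_q\le6(e-1)q\Delta\le11q\Delta$. For some $i<q$ we have $|\Ball(s,r_{i+1})|\le n^{1/q}|\Ball(s,r_i)|$. Choose $j$ so that $2^j/|\Ball(s,r_{i+1})|\in[2,4)$. With probability at least $n^{-1/q}/8$, a sample at rate $2^{-j}$ has exactly one vertex $c$ in $\Ball(s,r_{i+1})$, and $c\in\Ball(s,r_i)$. In that case every $v\in\Ball(s,2\Delta)$ has depth at most $(1+1/q)(r_i+2\Delta)\le11q\Delta$. The root of $v$ then lies in $\Ball(s,r_{i+1})$, so it is $c$. Thus w.h.p., for every $s$, some partition has $\Ball(s,2\Delta)$ inside one part.

To select home partitions, consider one partition, and let $\phi(s)$ be the distance from $s$ to the nearest vertex in another part. This equals the minimum, over edges $(u,v)$ between different parts, of $d(s,u)$ plus the weight of the edge. So $\phi$ is the distance function from one auxiliary vertex, and Fact~\ref{fact:sssp} gives values $\tilde\phi$ with $\phi\le\tilde\phi\le2\phi$. Each $s$ selects a partition with $\tilde\phi(s)>2\Delta$. One exists by the previous paragraph. In it $\phi(s)>\Delta$, which gives (b).
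\end{proof}

\paragraph{The algorithm}
Let $\Delta_i=2^{i-1}$ for $0\le i\le I$, where $I=O(\log n)$ is chosen so that $\Delta_I\ge1$ and $\Delta_I$ exceeds every finite distance. Apply Lemma~\ref{lem:partitions} at each scale $i\ge1$. At scale $0$, the home partition of every vertex consists of singletons. Call $(s,t)$ \emph{together} at scale $i$ if $s$ and $t$ share a part in the home partition of $s$ at that scale, and \emph{apart} otherwise.

The algorithm outputs $22q\Delta_i$ for every pair that is apart at scale $i-1$ and together at scale $i$. Such a pair satisfies $\Delta_i/2<d(s,t)\le22q\Delta_i$, so the stretch is at most $44q\le220\log_kn$. The algorithm outputs $\infty$ for every pair that is apart at scale $I$, and such a pair is indeed disconnected. Distinct vertices are apart at scale $0$, so every pair gets at least one estimate.

For each scale $i\ge1$, classify the sources by their home partitions at scales $i-1$ and $i$. There are $\tO(\sqrt k)$ classes, so they can be cut into $\tO(\sqrt k)$ groups of at most $\lceil n/\sqrt k\rceil$ sources. Cut the targets arbitrarily into $O(\sqrt k)$ groups of at most this size. The task of a source group and a target group lists, for each of their vertices, its parts in the two relevant partitions. These are $\tO(k)$ tasks of $O(n/\sqrt k)$ words each, and they determine all the outputs. The total work is $\tO(mk^{1/4}+n\sqrt k)$, so Lemma~\ref{lem:sim} gives the following.

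\begin{theorem}\label{thm:large}
APSP with stretch $220\log_kn$ on weighted graphs can be solved in $\tO(m/k^{7/4}+n/k^{3/2})$ rounds w.h.p.
\end{theorem}

If $\alpha\le\log_kn$, then $n^{1/\alpha}\ge k$. Combining Theorems~\ref{thm:approx} and~\ref{thm:large}, Proposition~\ref{prop:floor} and the baseline, we obtain two tight regimes.

\begin{corollary}
Let $k\ge\ln^{25}n$ and $n\ln^4n\le m\le n\polylog n$. The round complexity of APSP with stretch $\alpha$ is $\tTh(n/k)$ for $1\le\alpha\le\log_kn$, and $\tTh(n/k^{3/2})$ for $220\log_kn\le\alpha<\infty$.
\end{corollary}

\section{Conclusions}

We showed that for $mk\le n^2$, collecting the graph at one machine is an almost optimal way to compute all distances with stretch below $5/3$. On sparse graphs, and with at least polylogarithmically many machines, this remains true up to stretch $\log_kn$. A constant factor more stretch then saves a factor of about $\sqrt k$, and no further stretch saves more.

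Between these two regimes the worst-case complexity is open. For stretch just above $5/3$ on sparse graphs, our results place the onset of superlinear speedup between roughly $n^{3/5}$ and $n^{4/5}$ machines. It would also be interesting to characterize the graph classes on which exact distances do speed up superlinearly.

\end{document}
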